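# The Minimum of the Bias-Corrected Distance Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias-corrected distance correlation of Székely and Rizzo is the cosine of the angle between two $\mathcal U$-centered distance matrices. It estimates a nonnegative quantity, but it can be negative. We determine how negative it can be for $n$ arbitrary observations in $\mathbb R^p\times\mathbb R^q$ with Euclidean distances. For all $n\ge4$ and $1\le p,q<n$, its infimum is within absolute constant factors of $-\min\{1,\sqrt{D_n(p)D_n(q)}/n\}$, where $D_n(p)=\log n+pn/(n-p)$. When $pq=n^{o(1)}$ we obtain the exact asymptotics. In particular, for real data the infimum is asymptotic to $-\log n/(n\arctan\frac34)$. As an application, the Alon–Pudlák bound on equilateral sets extends to pairwise touching balls in $\ell_1$-sums of Euclidean spaces.

*Keywords:* distance correlation, $\mathcal U$-centering, bias correction, equilateral set.

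## 1. Introduction

For random vectors with finite first moments, the distance covariance $\mathcal V(X,Y)$ is nonnegative and vanishes exactly under independence [11]. To define partial distance correlation, Székely and Rizzo [10] replaced the double centering of the sample distance matrices $A$ and $B$ by $\mathcal U$-centering. A fixed multiple of the inner product of the resulting matrices is unbiased for $\mathcal V^2(X,Y)$. Their cosine
$$R^*_{x,y}=\frac{\langle\widetilde A,\widetilde B\rangle}{\|\widetilde A\|\,\|\widetilde B\|},$$
taken as zero when the denominator vanishes, is the bias-corrected estimate of squared distance correlation.

Removing the bias allows negative values, and we ask how negative they can be. Define
$$m_n(p,q)=-\inf\{R^*_{x,y}:\ x_1,\dots,x_n\in\mathbb R^p,\ y_1,\dots,y_n\in\mathbb R^q\}.$$
The only bound we have found in the literature is the Cauchy–Schwarz bound $m_n\le1$. It can be attained. By the representation theorem [10, Theorem 2], $-\widetilde B$ is the $\mathcal U$-centered distance matrix of a sample in $\mathbb R^{n-2}$, so $m_n(n-2,1)=1$.

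One might expect that $m_n=O(1/n)$ in fixed dimension, since that is the order of the bias removed. This is false. The main difficulty lies in the denominator, because $\mathcal U$-centering can erase almost all of a distance matrix. For example, it does not notice if the largest observation of a real sample is sent to infinity.

We find the order of $m_n(p,q)$ for all $n\ge4$ and $p,q<n$ (Theorem 1), and its exact asymptotics when $pq=n^{o(1)}$ (Theorem 2). The simplest case of the latter is
$$m_n(1,1)\sim\frac{\log n}{n\arctan(3/4)} .$$
The proofs decompose both distance matrices into two-valued ones. The logarithm comes from heavy tails, and the angle comes from the fact that the counts in a $2\times2$ table are integers.

Earlier inequalities concern the other direction. Edelmann, Richards and Vogel [4] bound the distance standard deviation above by Gini's mean difference, and Çamkıran [2] studies the maximum distance covariance of bounded vectors. Lemma 2 below is a reverse inequality of the first kind for $\mathcal U$-centered matrices. We also use the half-space representation of distance, as in Lyons [8], and a trace argument of the type used by Alon and Pudlák [1].

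Section 2 collects the background. Section 3 gives the order of the minimum, and Section 4 its asymptotics. Examples and applications are in Section 5 and a summary is in Section 6. The longer proofs are in Appendix A.

## 2. Background

### 2.1. Notation

Throughout, $n\ge4$. A sample is any list of points, with ties allowed. The letters $c,C$ denote positive constants, which are absolute except in Section A.7. For symmetric matrices put $\langle F,G\rangle=\sum_{i\ne j}F_{ij}G_{ij}$ and $\|F\|^2=\langle F,F\rangle$. The sums $F_{i\cdot}$ and $F_{\cdot\cdot}$ also omit the diagonal.

### 2.2. $\mathcal U$-centering

For $i\neq j$,
$$\widetilde F_{ij}=F_{ij}-\frac{F_{i\cdot}+F_{j\cdot}}{n-2}+\frac{F_{\cdot\cdot}}{(n-1)(n-2)}.\tag{2.1}$$
The rows of $\widetilde F$ sum to zero, and $F-\widetilde F$ is *additive*, that is, of the form $(v_i+v_j)$. Thus $\mathcal U$-centering is the orthogonal projection whose kernel is the space of additive matrices; see Zhang [12] for this viewpoint. In particular,
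$$\langle\widetilde F,\widetilde G\rangle=\langle\widetilde F,G\rangle=\langle F,G\rangle-\frac2{n-2}\sum_iF_{i\cdot}G_{i\cdot}+\frac{F_{\cdot\cdot}G_{\cdot\cdot}}{(n-1)(n-2)}.\tag{2.2}$$

Let $a_{ij}=|x_i-x_j|$, $b_{ij}=|y_i-y_j|$, and
$$K(v,v')=\tfrac12(|v|+|v'|-|v-v'|),\qquad 0\le K(v,v')\le\min(|v|,|v'|).$$
With $K_{ij}=K(x_i,x_j)$ and $L_{ij}=K(y_i,y_j)$ we have $\widetilde A=-2\widetilde K$ and $\widetilde B=-2\widetilde L$. Also $\widetilde A_{ij}=a_{ij}-u_i-u_j$, where
$$u_i=\frac{a_{i\cdot}}{n-2}-\frac{a_{\cdot\cdot}}{2(n-1)(n-2)}=\frac{1}{(n-1)(n-2)}\sum_{j\ne k}K(x_j-x_i,\,x_k-x_i).\tag{2.3}$$
Hence $u_i\ge0$ and $\sum_iu_i=a_{\cdot\cdot}/(2n-2)$.

### 2.3. Half-spaces

Consider the half-spaces $H=\{v:\theta\cdot v>t\}$ with $t>0$. Let $dH$ be $\sqrt{2\pi}\,dt$ times the standard normal law of $\theta$. By the symmetry of $\theta$,
$$\int|1_H(v)-1_H(v')|\,dH=\sqrt{\pi/2}\;\mathbb E|\theta\cdot(v-v')|=|v-v'|,$$
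and so
$$K(v,v')=\int1_H(v)1_H(v')\,dH.\tag{2.4}$$
The half-spaces containing $v$ have measure $|v|$. Those meeting the ball of radius $t$ about the origin have measure at most $t\sqrt{2\pi p}$.

For a set $S$ of indices, let $E_S$ be the indicator matrix of $S\times S$. Put $S_H=\{i:x_i\in H\}$ and $T_{H'}=\{i:y_i\in H'\}$. Then $\widetilde K=\int\widetilde E_{S_H}\,dH$, and likewise for $\widetilde L$.

## 3. The order of the minimum

### 3.1. Two-valued and real samples

Put $k^*=(k-1)(n-1-k)/(n-2)$ for $2\le k\le n-2$, and $k^*=0$ otherwise. If $|S|$ lies outside this range, then $E_S$ is additive and $\widetilde E_S=0$.

**Lemma 1.** *Let $|S|=k$ and $|T|=l$ lie in $[2,n-2]$. Put $r=|S\cap T|$ and $\zeta=(k-1)(l-1)/(n-2)$. Then*
$$\langle\widetilde E_S,\widetilde E_T\rangle=(r-\zeta)(r-\zeta-1)-\frac{k^*l^*}{n-1},\qquad (r-\zeta)(r-\zeta-1)\ge-\min\Big\{\frac14,\frac{k^*l^*}{n-3}\Big\}.$$

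*Proof.* By (2.2) the inner product is $r(r-1)-2r\zeta+\zeta kl/(n-1)$, which rearranges to the identity.

Let $\{\zeta\}$ be the fractional part of $\zeta$. As $r$ is an integer, $(r-\zeta)(r-\zeta-1)\ge-\{\zeta\}(1-\{\zeta\})\ge-1/4$. Every integer-valued random variable with mean $\zeta$ has variance at least $\{\zeta\}(1-\{\zeta\})$. The hypergeometric law with population $n-2$, with $k-1$ marked items and $l-1$ draws, has mean $\zeta$ and variance $k^*l^*/(n-3)$. ∎

Define $\tau(x)=\int|S_H|^*\,dH$. Integrating Lemma 1 with $S=S_H$ and $T=T_{H'}$, over the pairs with $2\le k,l\le n-2$, gives
$$-\langle\widetilde K,\widetilde L\rangle=\frac{\tau(x)\tau(y)}{n-1}-\iint(r-\zeta)(r-\zeta-1)\,dH\,dH'\le\frac{2\tau(x)\tau(y)}{n-3}.\tag{3.1}$$
For real data, Lemma 1 also gives an explicit bound, which is proved in Section A.1.

**Proposition 1.** *For $n\ge4$,*
$$\frac1{n-2}\le m_n(1,1)\le\frac1n\left(2+\log\binom{n-2}2\right).$$

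### 3.2. The size of a $\mathcal U$-centered distance matrix

Let $\rho_i$ be the smallest radius of a closed ball about $x_i$ containing more than $n/2$ observations, and put $\rho=\min_i\rho_i$. A sample is in *standard position* if an observation attaining this minimum is at the origin. A translation achieves this without changing $\widetilde K$.

In statements about one sample we order it so that $|x_1|\ge\dots\ge|x_n|$. The two outermost observations need separate treatment, through the inequality
$$|S|^*\le(|S|-1)_+\le\mathbf 1\{1,2\in S\}+|S\setminus\{1,2\}|.\tag{3.2}$$
For $1\le p<n$ put
$$D_n(p)=\log n+\frac{pn}{n-p}.$$

**Lemma 2.** *Let $n\ge5$ and $p\le n-3$. Every sample in $\mathbb R^p$ in standard position satisfies*

(i) $n^2\rho^2\le C\dfrac{pn}{n-p}\|\widetilde K\|^2$;

(ii) $(K_{12}-2\rho)_+^2+\sum_{i\ge3}i\,(|x_i|-16\rho)_+^2\le C\|\widetilde K\|^2$;

(iii) $\tau(x)\le\int(|S_H|-1)_+\,dH\le C\sqrt{D_n(p)}\,\|\widetilde K\|$.

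See Section A.2 for the proof.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for $n\ge4$ and $1\le p,q<n$,*
$$c\min\Big\{1,\frac{\sqrt{D_n(p)D_n(q)}}n\Big\}\le m_n(p,q)\le C\min\Big\{1,\frac{\sqrt{D_n(p)D_n(q)}}n\Big\}.$$

*Proof.* For $n\ge5$ and $p,q\le n-3$, the upper bound follows from (3.1), Lemma 2(iii) and $m_n\le1$. In the other cases the displayed minimum is at least $1/2$, so $m_n\le1$ suffices. The lower bound is proved in Section A.8. ∎

The restriction $p,q<n$ loses nothing, since $n$ points span at most $n-1$ affine dimensions.

## 4. Exact asymptotics

### 4.1. The constant

Let $\psi=\Gamma'/\Gamma$ and
$$\gamma_p=1-\psi(p)+\psi\big(\tfrac{p+1}2\big).$$
Thus $\gamma_1=1$, $\gamma_2=2-2\log2$, $\gamma_3=1/2$, and $\gamma_p\to1-\log2$.

**Theorem 2.** *Let $n\to\infty$, and let $p=p_n$ and $q=q_n$ satisfy $\log(pq)=o(\log n)$. Put $\alpha=4p\gamma_p/\log n$ and $\beta=4q\gamma_q/\log n$, and let $\omega$ be the unique root in $(0,\pi/3)$ of*
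$$(\tan\omega+\alpha\omega)(\tan\omega+\beta\omega)=(2-\sec\omega)^2.\tag{4.1}$$
*Then*
$$m_n(p,q)\sim\frac{\log n}{n\,\omega\sqrt{\gamma_p\gamma_q}}.$$

The root is unique because the left side of (4.1) increases from $0$ while the right side decreases from $1$ to $0$. Two limiting cases are worth recording.

- If $p,q=o(\log n)$, and in particular if they are fixed, then $\omega\to\arctan(3/4)$.
- If $p/\log n$ and $q/\log n$ tend to infinity, still with $pq=n^{o(1)}$, then $\omega\sim(\alpha\beta)^{-1/2}$ and $m_n(p,q)\sim4\sqrt{pq}/n$.

### 4.2. Tails and bulk

A sample will be split into a tail and a bulk. The first lemma supplies the constant for the tail. Let $\xi,\xi'$ be independent uniform unit vectors in $\mathbb R^p$, and put $\kappa_p(s)=e^s\,\mathbb EK(\xi,e^{-s}\xi')^2$. Then
$$\mathbb EK(t\xi,t'\xi')^2=tt'\kappa_p(\log(t/t')),\qquad0\le\kappa_p(s)\le e^{-|s|}.\tag{4.2}$$

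**Lemma 3.** *We have $\int_{\mathbb R}\kappa_p=\gamma_p\ge1-\log2$.*

The second lemma supplies the constant for the bulk. It is a one-sided form of the familiar linearization of distance covariance in high dimension [9, 13]. Recall that, for iid $X,X'$, the distance variance $\mathcal V^2(X)$ is the minimum over $h$ of $\mathbb E(|X-X'|-h(X)-h(X'))^2$.

**Lemma 4.** *Let $X=X_n\in\mathbb R^{p_n}$ have uniformly bounded norms. If $\mathcal V^2(X)\to0$ and $\mathbb E|X-X'|\to\Delta>0$, then $\liminf4p_n\mathcal V^2(X)\ge\Delta^2$.*

The two parts meet in a variational problem. On $[0,1]^2$ let
$$W(s,t)=1+\mathbf 1\{s+t\le1\}.$$
For nonnegative $c_1,c_2,c_1',c_2'$, let $\mathcal N(c_1,c_2;c_1',c_2')$ be the supremum of $\iint W\,d\nu\,d\nu'$ over
$$\nu=c_1f(s)\,ds+c_2f_1\delta_1,\qquad\nu'=c_1'g(t)\,dt+c_2'g_1\delta_1.\tag{4.3}$$
Here $f,g$ are nonnegative functions and $f_1,g_1$ are nonnegative numbers, with $\int f^2+f_1^2\le1$ and $\int g^2+g_1^2\le1$. The integral is bilinear in the two pairs of coefficients, with bounded entries. So $\mathcal N$ is continuous and homogeneous in each pair. It is positive when neither pair is zero.

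**Lemma 5.** *For $\alpha,\beta>0$ and $\omega$ as in (4.1), $\mathcal N(1,\sqrt\alpha;1,\sqrt\beta)=1/\omega$.*

The lemmas are proved in Sections A.3–A.5, and Theorem 2 in Sections A.6 and A.7.

### 4.3. Discussion

The kernel $W$ can be read from Lemma 1. Take two tail events containing $k=n^s$ and $l=n^t$ observations, with $0<s,t<1$. If $s+t>1$, the best arrangement makes them nearly independent, and the inner product is about $-kl/n$. If $s+t<1$, independence would call for much less than one common observation. Giving them exactly one yields about $-2kl/n$. Four outliers are enough to arrange this for nearly all such pairs at once.

## 5. Examples and applications

**Example 1** (Real data). By Proposition 1, all real samples have $R^*\ge-0.105$ when $n=100$, and $R^*\ge-0.016$ when $n=1000$. For $n=4$ the minimum is exactly $-1/2$.

The partial distance correlation $R^*(x,y;z)$ of [10] obeys no such bound. If $x,y$ are increasing real samples and $z=x+y$, the $\mathcal U$-centered matrix of $z$ is $\widetilde A+\widetilde B$. Hence $R^*(x,y;z)=-1$ whenever $\widetilde A$ and $\widetilde B$ are linearly independent. ⋄

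**Example 2** (Dissimilarities). Since $D_n(p)\le2n^2/(n-p)$, Theorem 1 shows that, for $p,q<n$ and $\varepsilon>0$,
$$R^*_{x,y}\le-\varepsilon\quad\Longrightarrow\quad p\ge n-C\varepsilon^{-2}D_n(q).$$
Reverse the distances of a real sample $y$, using the dissimilarities $\mathrm{const}-|y_i-y_j|$. A Euclidean configuration whose $\mathcal U$-centered distances have cosine at least $\varepsilon$ with these $\mathcal U$-centered dissimilarities needs at least $n-C\varepsilon^{-2}\log n$ dimensions. So the representation of [10] need not admit even a rough approximation in low dimension. ⋄

The centers of pairwise touching balls have an additive distance matrix, which $\mathcal U$-centering annihilates. This gives a geometric application.

**Corollary 1.** *Give $\mathbb R^{p_1}\times\dots\times\mathbb R^{p_d}$ the norm that sums the Euclidean norms of the components. If $n$ points have mutual distances $w_i+w_j$, with all $w_i>0$, then*
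$$n\le C(p_1+\dots+p_d+d\log d).$$

*Proof.* Put $P=\sum p_a\ge d$ and assume $n\ge2P+3$. Place each component sample in standard position, and let $K_a$ be its matrix. Then $\sum_a\widetilde K_a=0$. By (3.1), Lemma 2(iii) and Cauchy–Schwarz,
$$0=\Big\|\sum_a\widetilde K_a\Big\|^2\ge\Big(1-\frac Cn\sum_aD_n(p_a)\Big)\sum_a\|\widetilde K_a\|^2 .$$
If every $\widetilde K_a$ vanished, Lemma 2(i) and (ii) would make each component sample constant apart from two observations. At least $n-2d\ge3$ of the points would then coincide, which is impossible. Hence $n\le C(P+d\log n)$, and the claim follows. ∎

With equal radii and all $p_a=1$, this is the $O(d\log d)$ bound of Alon and Pudlák [1] for equilateral sets in $\ell_1^d$. No linear bound holds in that case [5]. For $d=2$ the corollary is linear in the dimension. See Lin [7] for constructions in this space, and [3] for upper bounds in sums of Euclidean spaces.

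## 6. Summary

The negative range of the bias-corrected distance correlation is governed by the effective dimension $D_n(p)$. It is of order $\log n$ in low dimension, of order $p$ from $\log n$ to $n/2$, and of order $n^2$ at the dimension $n-2$ of the representation theorem. For $pq=n^{o(1)}$ the leading constant is determined by (4.1). We have not determined that constant when a dimension grows like a power of $n$.

## Appendix A. Proofs of statements

### A.1. Proof of Proposition 1

For $S\subseteq T$ of sizes $k\le l$, formula (2.2) gives
$$\langle\widetilde E_S,\widetilde E_T\rangle=\frac{k(k-1)(n-l)(n-l-1)}{(n-1)(n-2)}.\tag{A.1}$$
This is the matrix in the spacings formula of [4]. Taking $k=l=2$ and $r=1$ in Lemma 1, and using (A.1) for the norms, gives two-valued samples with $R^*=-1/(n-2)$.

For $2\le k\le n-2$, (A.1) also gives
$$\frac{(k^*)^2}{\|\widetilde E_S\|^2}=\frac{n-1}{n-2}\Big(1-\frac{n-1}{k(n-k)}\Big)\le\frac{(n-1)(n-2)}{n^2}.$$
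By Lemma 1, any two nonzero matrices $\widetilde E_S,\widetilde E_T$ therefore have cosine at least
$$-\frac{2(n-2)^2}{n^2(n-3)}\ge-\frac2n.$$

Let $S_k$ index the $k$ smallest observations of a real sample, and put $e_k=\widetilde E_{S_k}/\|\widetilde E_{S_k}\|$. Expanding distances in spacings gives $-\widetilde A=\sum_{k=2}^{n-2}w_ke_k$ with $w_k\ge0$. By (A.1), $\langle e_k,e_l\rangle=e^{-|t_k-t_l|}$, where
$$t_k=\tfrac12\log\frac{k(k-1)}{(n-k)(n-k-1)}\in[-t_0,t_0],\qquad 2t_0=\log\binom{n-2}2 .$$
The measure $\frac12(dt+\delta_{-t_0}+\delta_{t_0})$ on $[-t_0,t_0]$ has mass $1+t_0$. It integrates $e^{-|s-t|}$ to $1$ for every $s$ in that interval. Cauchy–Schwarz for this positive definite kernel gives $(\sum w_k)^2\le(1+t_0)\|\widetilde A\|^2$. The same holds for $y$, so $R^*\ge-2(1+t_0)/n$. ∎

### A.2. Proof of Lemma 2

We use the following fact twice.

(∗) *Among $k\ge3$ vectors of norm at least $t>0$, at least one third of the pairs satisfy $K(v,v')\ge t/8$.*

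Indeed, every triple contains a pair at an angle of at most $2\pi/3$. For that pair $|v-v'|^2\le(|v|+|v'|)^2-|v||v'|$, so $K(v,v')\ge|v||v'|/(4|v|+4|v'|)\ge t/8$. Now average over triples.

(i) Assume $\rho>0$. At least $n/2$ observations lie at distance at least $\rho_i$ from $x_i$. By (∗) and (2.3), $u_i\ge\rho_i/96$. Two balls that each contain a majority intersect, so $a_{ij}\le\rho_i+\rho_j\le96(u_i+u_j)$.

For all $i,j$, including $i=j$, define
$$N_{ij}=\frac{(u_i+u_j)^2-a_{ij}^2}{4u_iu_j}.$$
This is a version of the matrix behind the Descartes circle theorem [6], for spheres with centers $x_i$ and radii $u_i$. We have $N_{ii}=1$. Factoring the numerator gives $|N_{ij}|\le C|\widetilde A_{ij}|/\rho$ for $i\ne j$.

The quadratic form of $N$ vanishes on the subspace
$$\sum v_i=0,\qquad\sum v_i/u_i=0,\qquad\sum v_ix_i/u_i=0 .$$
So $N$ has at most $p+2$ positive eigenvalues, and $n^2=(\operatorname{tr}N)^2\le(p+2)(n+\|N\|^2)$. Therefore
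$$\frac{C\|\widetilde A\|^2}{\rho^2}\ge\frac{n(n-p-2)}{p+2}\ge\frac{n(n-p)}{9p}.$$

(ii) Call an index $k$ inner if $|x_k|\le\rho$, and outer otherwise. For distinct outer $i,j$ and distinct inner $k,l$,
$$\widetilde K_{ij}+\widetilde K_{kl}-\widetilde K_{ik}-\widetilde K_{jl}=K_{ij}+K_{kl}-K_{ik}-K_{jl}\ge K_{ij}-2\rho .$$
Square the positive parts, average over $(k,l)$ and sum over $(i,j)$. Inner indices are a majority, and any pair containing one has $K_{ij}\le\rho$. Hence
$$\sum_{i\ne j}(K_{ij}-2\rho)_+^2\le4\|\widetilde K\|^2.\tag{A.2}$$

Put $d_i=(|x_i|/8-2\rho)_+$. Suppose exactly $k\ge3$ of the $d_i$ exceed $t>0$. By (∗), the number of ordered pairs with $K_{ij}-2\rho>t$ is at least $k(k-1)/3\ge\frac12\sum_{i=3}^ki$. Integrating against $2t\,dt$ and using (A.2) gives $\sum_{i\ge3}i\,d_i^2\le8\|\widetilde K\|^2$. The bound for $K_{12}$ is contained in (A.2).

(iii) By (3.2) and (2.4), the integral is at most $K_{12}+\sum_{i\ge3}|x_i|$. By (ii) and Cauchy–Schwarz this is at most $16n\rho+C\sqrt{\log n}\,\|\widetilde K\|$. Now apply (i). ∎

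### A.3. Proof of Lemma 3

Put $G(t)=\mathbb E|\xi-t\xi'|$. Then $G(t)=tG(1/t)$ and $2\,\mathbb EK(\xi,t\xi')^2=t^2-(1+t)(G(t)-1)$. Since $\kappa_p$ is even,
$$\int\kappa_p=2\int_0^1\mathbb EK(\xi,t\xi')^2\frac{dt}{t^2}=1-\int_0^\infty\big(G(t)-\max(1,t)\big)\frac{dt}{t^2}.$$
For $p=1$ the last integral is zero.

For $p\ge2$, condition on $w=\xi\cdot\xi'$ and put $Q_w=\sqrt{1-2wt+t^2}$. An antiderivative of $Q_w/t^2$ is
$$-\frac{Q_w}t+\log(Q_w+t-w)+w\log\frac{Q_w+1-wt}t .$$
With $V=(1+w)/2$, evaluation at the endpoints gives
$$\int_0^\infty\Big(\frac{Q_w+Q_{-w}}2-\max(1,t)\Big)\frac{dt}{t^2}=-V\log V-(1-V)\log(1-V)\le\log2 .$$
The integrand is nonnegative and $w$ is symmetric, so we may take expectations. The variable $V$ has the Beta$(\frac{p-1}2,\frac{p-1}2)$ law, for which $-2\,\mathbb E[V\log V]=\psi(p)-\psi(\frac{p+1}2)$. ∎

### A.4. Proof of Lemma 4

Assume $\mathbb EX=0$, and let $h(v)=\mathbb E|v-X'|-\frac12\mathbb E|X-X'|$ be the minimizing function. By boundedness, $|X-X'|^2-(h(X)+h(X'))^2\to0$ in $L^2$. The double centering of this kernel is $-2X\cdot X'-2\bar h(X)\bar h(X')$, where $\bar h=h-\mathbb Eh(X)$. Its $L^2$ norm is at least $2\operatorname{Var}h(X)$.

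Thus $\operatorname{Var}h(X)\to0$, and $|X-X'|\to\Delta$ in $L^2$. Conditioning $|X-X'|^2$ on $X$ shows that $|X|\to R=\Delta/\sqrt2$ in probability.

Let $\chi(t)$ be the positive multiple of $e^{-t^2/2R^2}$ with $\sqrt{2\pi}\int_0^\infty\chi^2=1$. The $p$ functions $\theta_j\chi(t)$ are orthonormal in $L^2(dH)$. The coefficients of $H\mapsto1_H(v)$ along them form the vector
$$Y(v)=\frac v{|v|}\int_0^\infty e^{-t^2/2|v|^2}\chi(t)\,dt,\qquad Y(0)=0 .$$
We have $|Y(v)|^2\le|v|$ always, and $|Y(v)|^2=\Delta/4$ when $|v|=R$. Hence $Y(X)-\sqrt\Delta\,X/(2R)\to0$ in $L^2$, and $\operatorname{tr}\operatorname{Cov}Y(X)\to\Delta/4$.

By (2.4), $\mathcal V^2(X)/4$ is the squared Hilbert–Schmidt norm of the covariance operator of $H\mapsto1_H(X)$. The matrix $\operatorname{Cov}Y(X)$ is a $p\times p$ compression of that operator. So $\mathcal V^2(X)/4\ge(\operatorname{tr}\operatorname{Cov}Y(X))^2/p$. ∎

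### A.5. Proof of Lemma 5

The supremum is the norm of the bilinear form with kernel $W$ on $L^2(\pi)\times L^2(\pi')$, where $\pi=ds+\alpha\delta_1$ and $\pi'=dt+\beta\delta_1$. Put $A_0=\sqrt{\tan\omega+\beta\omega}$ and $B_0=\sqrt{\tan\omega+\alpha\omega}$, and define the positive functions
$$F(s)=A_0\cos\omega s+B_0\sin\omega(1-s),\qquad G(t)=B_0\cos\omega t+A_0\sin\omega(1-t).$$
Then $F'(s)=-\omega G(1-s)$. The relation $A_0B_0=2-\sec\omega$ gives $F(1)=\omega\int G\,d\pi'$. Consequently $\int W(s,t)G(t)\,\pi'(dt)=F(s)/\omega$ for $s>0$, and symmetrically with $F$ and $G$ exchanged. The Schur test bounds the norm by $1/\omega$, and the pair $F,G$ attains this value. ∎

### A.6. Proof of Theorem 2: upper bound

Put $\lambda=\log n$, $\Lambda=\sqrt{\lambda+p}$ and $\Lambda'=\sqrt{\lambda+q}$. It suffices to treat subsequences along which each of $p,q$ is constant or tends to infinity, and along which
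$$\gamma=\lim\gamma_p,\qquad c_1=\lim\frac{\sqrt{\lambda/\gamma_p}}\Lambda,\qquad c_2=\lim\frac{2\sqrt p}\Lambda$$
and their analogues for $q$ exist. By Lemma 5 and the continuity and homogeneity of $\mathcal N$, we must show that
$$\frac{n\,m_n(p,q)}{\Lambda\Lambda'}\to\mathcal N:=\mathcal N(c_1,c_2;c_1',c_2').\tag{A.3}$$

For the upper bound, start with a subsequence attaining the limit superior. We extract further subsequences whenever a bounded sequence of numbers or measures is to converge. Take samples in standard position with $-R^*_{x,y}\sim m_n$, scaled so that $\|\widetilde K\|=\|\widetilde L\|=1$. Steps 1–4 concern $x$ and apply equally to $y$.

**Step 1: splitting the sample.** Let $J=\{i:|x_i|\le32\rho\}$ and $O=\{i\ge3:i\notin J\}$. Lemma 2 gives $\rho\le C\sqrt p/n$, $K_{12}\le C$ and $\sum_Oi|x_i|^2\le C$. As the norms decrease,
$$|x_i|\le C/i\quad(i\in O),\qquad\sum_O|x_i|\le C\sqrt\lambda,\qquad(n-|J|)\rho\le C.$$
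Let $I=\{i\in O:\Lambda^2/n\le|x_i|\le\Lambda^{-2}\}$, so that $|I|\le Cn/\Lambda^2$.

An index in $O\setminus I$ satisfies $i\le C\Lambda^2$, or $i>n/\Lambda^2$, or both $i\le n/\Lambda^2$ and $|x_i|<\Lambda^2/n$. Hence $\sum_{O\setminus I}|x_i|=O(\log\Lambda)=o(\Lambda)$.

Let $e_I$ and $e_J$ be the limits of the off-diagonal sums of $\widetilde K_{ij}^2$ over $I\times I$ and $J\times J$. Then $e_I+e_J\le1$.

**Step 2: the tail.** By (2.4), every row sum of $K$ is at most $\int(|S_H|-1)_+\,dH\le C\Lambda$. So (2.1) gives
$$|K_{ij}-\widetilde K_{ij}|\le C\Lambda/n\qquad(i\ne j).\tag{A.4}$$
Since $|I|\Lambda/n\to0$ and $\sum_I|x_i|^2\to0$, we have $\sum_{i,j\in I}K_{ij}^2\to e_I$, with the diagonal included.

This sum equals $\|\sum_I\Phi(x_i)\|^2$ in $L^2(dH\,dH')$, where $\Phi(v)=1_H(v)1_{H'}(v)$ and both half-spaces lie in $\mathbb R^p$. Averaging over the orthogonal group cannot increase that norm. Put
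$$s_i=\frac{\log(1/|x_i|)}\lambda,\qquad\sigma_n=\lambda^{-1/2}\sum_I|x_i|\,\delta_{s_i},\qquad Q_n(\sigma,\sigma')=\iint\lambda\kappa_p(\lambda(s-t))\,d\sigma\,d\sigma' .$$
By (4.2), $Q_n$ is positive semidefinite and $Q_n(\sigma_n,\sigma_n)\le e_I+o(1)$.

The measures $\sigma_n$ on $[0,1]$ have bounded mass; let $\sigma$ be their weak limit. For $\varphi\in C_c(\mathbb R)$, (4.2) and Lemma 3 give
$$Q_n(\sigma_n,\varphi\,ds)\to\gamma\int\varphi\,d\sigma,\qquad Q_n(\varphi\,ds,\varphi\,ds)\to\gamma\int\varphi^2 .$$
By Cauchy–Schwarz, $\gamma(\int\varphi\,d\sigma)^2\le e_I\int\varphi^2$. Thus $\sigma=\gamma^{-1/2}f\,ds$ with $\int f^2\le e_I$, and
$$\Lambda^{-1}\sum_I|x_i|\,\delta_{s_i}\to c_1f(s)\,ds\quad\text{weakly}.\tag{A.5}$$

**Step 3: the bulk.** Put $G_n=\frac1{2n}\sum_{i,j\in J}a_{ij}\le32n\rho\le C\Lambda$. We claim that
$$\lim G_n/\Lambda\le c_2\sqrt{e_J}.\tag{A.6}$$
Suppose the limit is positive. Then $n\rho$ has exact order $\Lambda$, so $|J|\sim n$. For distinct $i,j\in J$, (A.4) gives
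$$u_i+u_j=|x_i|+|x_j|-2(K_{ij}-\widetilde K_{ij})=O(\rho).$$

Let $X=x_i/\rho$ with $i$ uniform on $J$. Then $\mathbb E|X-X'|\sim2G_n/(n\rho)$, which has a positive limit. Use $u_i/\rho$ as a trial function in the definition of $\mathcal V^2(X)$. The diagonal terms contribute $\sum_J4u_i^2=O(n\rho^2)=o(1)$, so
$$\mathcal V^2(X)\le\frac{4e_J+o(1)}{(n\rho)^2}\to0 .$$
Lemma 4 now gives $G_n^2\le4p(e_J+o(1))$, which is (A.6).

**Step 4: sizes of the half-spaces.** Write $k=|S_H|$ and $\underline k=\min(k,n-k)$. Whenever $k^*>0$ we have $\underline k/4\le k^*\le\underline k$. Let $\mu_n$ be the image of $\Lambda^{-1}k^*\,dH$ under $H\mapsto(\log\underline k)/\lambda$, and let $\mu$ be its weak limit. The measure $\nu=c_1f\,ds+c_2\sqrt{e_J}\,\delta_1$ has the form (4.3). We claim that
$$\mu[0,s]\le\nu[0,s]\qquad(0\le s\le1).\tag{A.7}$$

Fix $s<1$. The half-spaces meeting the ball of radius $n^{-s}/\sqrt p$ have measure $O(n^{-s})$, so they contribute $O(1/\Lambda)$ to $\mu_n[0,s]$. The others contain only observations with $|x_i|>n^{-s}/\sqrt p=n^{-s-o(1)}$, and for large $n$ none of these lies in $J$. By (3.2), Step 1 and (A.5), $\limsup\mu_n[0,s]\le c_1\int_0^sf$. The right side is continuous in $s$, so (A.7) holds for $s<1$.

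For $s=1$ put $j=|S_H\cap J|$. By (3.2) and the definition of $k^*$,
$$k^*\le\frac{j(n-j)}{n-2}+\mathbf 1\{1,2\in S_H\}+|S_H\cap O|.$$
Moreover,
$$\int j(n-j)\,dH=nG_n+(n-|J|)\sum_J|x_i|=nG_n+O(n).$$
Hence $\tau(x)\le G_n+\sum_I|x_i|+o(\Lambda)$. With (A.5) and (A.6), this completes (A.7).

**Step 5: conclusion.** If $H$ and $H'$ are mapped to $s$ and $t$, then $k^*l^*/(n-3)\ge n^{s+t-1}/16$. Lemma 1 therefore gives
$$-\frac{(n-3)\langle\widetilde K,\widetilde L\rangle}{\Lambda\Lambda'}\le\iint\big(1+\min\{1,4n^{1-s-t}\}\big)\,d\mu_n\,d\mu_n' .$$
Apply the portmanteau theorem to the closed set $\{s+t\le1+\delta\}$ and let $\delta\downarrow0$. The limit superior is at most $\iint W\,d\mu\,d\mu'$. Since $\int W(s,t)\,\mu(ds)=\mu[0,1]+\mu[0,1-t]$, two applications of (A.7) bound this by $\iint W\,d\nu\,d\nu'\le\mathcal N$. ∎

### A.7. Proof of Theorem 2: lower bound

Return to a subsequence as in (A.3). Fix $\varepsilon>0$ and a pair $\nu,\nu'$ as in (4.3). By density, assume that $f,g$ are continuous and positive on some interval $[\delta,1-\delta]$, with $\delta>0$, and vanish elsewhere. If $c_2=0$ take $f_1=0$, so that $f_1>0$ only when $p\to\infty$. Do the same for $g_1$. Constants in this section may depend on these choices.

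**Step 1: a tail pattern.** Let $p_0=p$ if $p$ is constant, and otherwise let $p_0$ be large and fixed. For a finite list $Z$ of nonzero vectors in $\mathbb R^{p_0}$, put
$$\mathcal E(Z)=\sum_{d\in\mathbb Z}2^d\sum_{v,v'\in Z}K(v,2^{-d}v')^2 .$$
Take lists in the shell $1\le|v|\le2$ whose empirical laws tend to that of $t\xi$, where $t$ is independent of $\xi$ and has density $2t^{-2}$ on $[1,2]$. Then $|Z|^{-1}\sum|v|\to2\log2$. By (4.2) and Lemma 3,
$$\frac{\mathcal E(Z)}{|Z|^2}\to4\sum_d\int_1^2\!\!\int_1^2\kappa_{p_0}\Big(\log\frac{2^dt}{t'}\Big)\frac{dt\,dt'}{tt'}=4\gamma_{p_0}\log2 .$$
After rescaling, we can therefore fix $Z$ with $\sum|v|=\sqrt{(\log2)/\gamma}$ and $\mathcal E(Z)\le1+\varepsilon$.

**Step 2: the marginal samples.** Put $M=\log_2n$. The sample $x$ has three kinds of observations.

- *Tail types.* For each integer level $a\in[\delta M,(1-\delta)M]$ and each $v\in Z$, take $2^a$ copies of $M^{-1/2}f(a/M)2^{-a}v$. There are $O(n^{1-\delta})$ tail observations. The norms at level $a$ sum to $M^{-1}f(a/M)\sqrt{\lambda/\gamma}$.
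- *Four outliers.* Take two copies each of $e$ and $-e$, where $|e|=n^{-\delta/2}$.
- *Bulk types.* Divide the remaining observations as evenly as possible among $p^2$ points $R\xi_j$, where $|\xi_j|=1$ and $R=2\sqrt{2p}\,f_1/n$.

When $f_1>0$, choose the $\xi_j$ so that
$$p^{-4}\sum_{j,j'}\big(|\xi_j-\xi_{j'}|-\sqrt2\big)^2\le\frac{1+o(1)}{2p}.\tag{A.8}$$
Independent uniform vectors satisfy this in expectation. Indeed, with $w=\xi\cdot\xi'$, an off-diagonal summand is $w^2/2+O(|w|^3)$, while $\mathbb Ew^2=1/p$ and $\mathbb E|w|^3=O(p^{-3/2})$. Construct $y$ in the same way, with outliers $\pm e'$.

To bound $\|\widetilde K\|$, subtract the constant $R(1-2^{-1/2})$ from $K$ and sum the squares. Bulk pairs contribute at most $f_1^2+o(1)$, by (A.8). Pairs with exactly one bulk member contribute $O(n^{2-\delta}R^2)=o(1)$. On the remaining pairs, the constant and the outliers have an effect $o(1)$.

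The sum of $K_{ij}^2$ between levels $a$ and $a+d$ is $O(2^{-|d|}/M)$. By dominated convergence the tail pairs contribute $\mathcal E(Z)\int f^2+o(1)$. Thus
$$\|\widetilde K\|^2\le1+\varepsilon+o(1).\tag{A.9}$$

Next we compute $\tau(x)$. The half-spaces meeting the ball of radius $R$ have measure $O(p/n)$. If one contains $j$ of the $n_0$ bulk observations, then $k^*=j(n_0-j)/n+O(n^{1-\delta})$. By (A.8) these half-spaces contribute $2\sqrt p\,f_1+o(\Lambda)$. Any other half-space containing a tail point has $n^\delta\le k\le Cn^{1-\delta}$, so $k^*\sim k$. Those containing only outliers contribute $o(1)$. Summing the norms of the tail points gives
$$\tau(x)/\Lambda\to\nu[0,1].\tag{A.10}$$

**Step 3: the pairing.** Pair the outliers to form the four points $(\pm e,\pm e')$. Pair the other observations by a contingency table whose rows and columns are the types of $x$ and $y$. Single out one bulk row and one bulk column. In every cell outside them put $\lfloor n_1n_2/n\rfloor$ observations, where $n_1,n_2$ are the margins of the cell. Fill the distinguished row and column to match the margins.

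There are $n^{o(1)}$ types, so every count is within $n^{o(1)}$ of $n_1n_2/n$. The distinguished corner count is $n^{1-o(1)}$, and all other counts are nonnegative by construction.

**Step 4: the integrality term.** In the notation of (3.1), put $\Psi=-(r-\zeta)(r-\zeta-1)/\zeta$ when $2\le k,l\le n-2$, and $\Psi=0$ otherwise. At most one outlier is counted in $r$. There are three cases.

(a) One half-space contains only outliers. Then $\zeta<1$ and $r\le1$, so $|\Psi|\le2$.

(b) Case (a) fails and one half-space contains a bulk point. Then $\zeta\ge n^{\delta-o(1)}$ and $|r-\zeta|\le n^{o(1)}$, so $\Psi\to0$ uniformly.

(c) Both half-spaces contain tail points and neither contains a bulk point. Only levels with $2^a\le k$ and $2^b\le l$ occur, and $kl/n\le4\zeta$. The total rounding error in $r$ is therefore at most
$$C\sum_{i,j\ge0}\min\{1,2^{-i-j}kl/n\}\le C\sum_{i,j\ge0}(2^{-i-j}kl/n)^{1/4}\le C\zeta^{1/4}.$$
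Allowing for the outliers and replacing $kl/n$ by $\zeta$ adds $O(1)$. So for $\zeta\ge1/4$ we have $|r-\zeta|\le C\zeta^{1/4}$ and $|\Psi|\le C\zeta^{-1/2}$. For $\zeta<1/4$ all the relevant cells are empty. Then $\Psi=1-\zeta$ if both half-spaces contain outliers, and $\Psi=-1-\zeta$ otherwise.

In particular, $\Psi$ is bounded. Writing $k=\sum_i1_H(x_i)$ and $l=\sum_j1_{H'}(y_j)$, we obtain
$$(n-2)\iint\zeta\Psi\,dH\,dH'=\sum_{i,j}|x_i||y_j|\;\mathbb E_{ij}\big[(1-k^{-1})(1-l^{-1})\Psi\big].\tag{A.11}$$
Here $\mathbb E_{ij}$ draws $H\ni x_i$ and $H'\ni y_j$ independently from the normalized measures. We have $\sum|x_i|=O(\Lambda)$ and $\sum|y_j|=O(\Lambda')$. Terms involving an outlier therefore contribute $o(\Lambda\Lambda')$. By (b), so do the remaining terms involving a bulk point.

Let $x_i$ have level $a$, with $a/M\to s$. With probability $1-O(1/\lambda)$, the half-space $H$ misses the ball of radius $|x_i|/(\lambda\sqrt p)$. It then contains no bulk point, and $2^a\le k\le C\lambda\sqrt p\,2^a$, so $k=n^{s+o(1)}$. It contains an outlier with probability
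$$\frac{K(x_i,e)+K(x_i,-e)}{|x_i|}\ge1-\frac{|x_i|}{2|e|}\to1 .$$
The same holds for $y_j$ at level $b$, with $b/M\to t$. By (c), the expectation in (A.11) tends to $1$ if $s+t<1$ and to $0$ if $s+t>1$. By dominated convergence, (A.11) divided by $\Lambda\Lambda'$ tends to $(\nu\times\nu')\{s+t\le1\}$.

Combining this with (3.1), (A.9) and (A.10) gives
$$\liminf\frac{n\,m_n(p,q)}{\Lambda\Lambda'}\ge\frac1{1+\varepsilon}\iint W\,d\nu\,d\nu' .$$
Let $\varepsilon\downarrow0$ and take the supremum over $\nu,\nu'$. This proves (A.3). ∎

### A.8. Proof of the lower bound in Theorem 1

Put $\hat p=pn/(n-p)$. We first prove that
$$m_n(p,q)\ge c\min\Big\{1,\frac{\sqrt{\hat p\,(q+\log n)}}n\Big\}.\tag{A.12}$$
Split the indices into blocks of size two, with one block of size three if $n$ is odd. Put
$$h_0=\max\{\min(q+1,\lfloor n/2\rfloor),\ \lfloor\log_2n\rfloor\}\ge c(q+\log n).$$
For every integer $2\le h\le h_0$ there is a sample $y$ in $\mathbb R^q$, constant on blocks and taking $h$ values, with
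$$\sqrt h\,\|\widetilde B\|\le C\,b_{\cdot\cdot}/n.\tag{A.13}$$
One of the following two constructions applies.

- If $h\le\min(q+1,\lfloor n/2\rfloor)$, spread the blocks as evenly as possible over the $h$ vertices of a regular simplex with unit edges. Then $b_{\cdot\cdot}\ge cn^2$ and $\|\widetilde B\|^2\le\sum_{i\ne j}(1-b_{ij})^2\le Cn^2/h$.
- If $h\le\log_2n$, take $2^a$ copies of $2^{-a}$ for $1\le a<h$, and zeros otherwise. Then $b_{\cdot\cdot}\ge(h-1)n/4$ and $\|\widetilde B\|^2\le4\sum_{a,b}2^{-|a-b|}\le12h$.

Let $u_i'$ be the numbers (2.3) for $y$. If $y$ is constant on $S$, then
$$-\langle E_S,\widetilde B\rangle=2(|S|-1)\sum_{i\in S}u_i'.\tag{A.14}$$
We build $x$ from simplices and cross-polytopes, much as Lin [7] builds equilateral sets.

*Case $p\ge n/2$.* Put $g=\max(2,n-p)$ and $h=\min(h_0,g)$. Partition the indices into $g$ unions of blocks, with $y$ constant on each part $S$. Let $(x_i)_{i\in S}$ be the vertices of a centered regular simplex of circumradius one, using orthogonal subspaces for different parts. This takes $n-g\le p$ dimensions.

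Off the diagonal, $A=\sqrt2+\sum_S\beta_SE_S$, where $\beta_S=\sqrt{2|S|/(|S|-1)}-\sqrt2$ has exact order $1/|S|$. Hence $\|\widetilde A\|^2\le Cg$, and (A.14) gives $-\langle\widetilde A,\widetilde B\rangle\ge c\,b_{\cdot\cdot}/n$. By (A.13), $m_n\ge c\sqrt{h/g}$. Since $\hat p\le2n^2/g$, this is (A.12).

*Case $p<n/2$.* Take $h=h_0$. In each block, independently, give two indices the values $e$ and $-e$, with $e$ uniform among the $2p$ signed coordinate vectors. Give a leftover index an independent value from the same law.

The chosen pairs are at distance $2$, and all other pairs have a common expected distance of at most $\sqrt2$. As $u'$ is constant on blocks, (A.14) gives $-\mathbb E\langle\widetilde A,\widetilde B\rangle\ge c\,b_{\cdot\cdot}/n$. Also
$$\mathbb E\|\widetilde A\|^2\le\sum_{i\ne j}\mathbb E(a_{ij}-\sqrt2)^2\le3n^2/p.$$
Take expectations in $-\langle\widetilde A,\widetilde B\rangle\le m_n\|\widetilde A\|\|\widetilde B\|$ and use (A.13). The result is $m_n\ge c\sqrt{ph_0}/n$, which is (A.12).

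To finish, assume by symmetry that $q\le p$.

- If $q>n/2$, then (A.12) gives $m_n\ge c$.
- If $q\le n/2$ and $\hat p\ge\log n$, then $D_n(p)D_n(q)\le4\hat p(q+\log n)$, and (A.12) suffices.
- If $\hat p<\log n$, then $D_n(p),D_n(q)\le2\log n$. Here we use $m_n(p,q)\ge m_n(1,1)\ge c(\log n)/n$, which follows from Theorem 2 for large $n$ and from Proposition 1 for the remaining $n$. ∎
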